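\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\K}{{\cal K}}
\newcommand{\F}{{\cal F}}
\newcommand{\T}{{\cal T}}
\newcommand{\y}{{\bf y}}

\begin{document}
\begin{center}
{\LARGE\bf Eigenvalue expansions for the maximum}\\[1ex]
{\LARGE\bf of a contractive time series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $M_n$ be the maximum of $n$ observations from a stationary time series that is driven by independent and identically distributed innovations and contracts in $\alpha$th mean at a rate $\kappa<1$. Under moment conditions this covers ARMA$(p,q)$ processes, GARCH(1, 1) processes and iterated random Lipschitz maps. No density, monotonicity or irreducibility is assumed. Set $\lambda(x)=\limsup P(M_n\leq x)^{1/n}$. We prove that at all levels $x$ with $\lambda(x)>\kappa$, apart from a set of Hausdorff dimension zero, $P(M_n\leq x)$ is a finite sum of $n$th powers of eigenvalues with polynomial weights, up to an exponentially small relative error. For uniform contractions we bound the dimension of the set of levels where the spectral gap is below a given size. AR(1) examples show that this bound is attained, and that neither the exceptional set nor the condition $\lambda(x)>\kappa$ can be removed.

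For a stable ARMA process whose innovations have a finite moment of some positive order, we also prove that $P(M_n\leq x)/\lambda(x)^n\rightarrow 1$ uniformly in $n$ as $P(X_0>x)\rightarrow 0$, with no exceptional levels.

\section{Introduction and summary}

Much is known about limit laws for the maximum $M_n=\max_{t=1}^n X_t$ of a linear time series; see, for example, Rootz\'en (1986). Much less is known about
\[
u_n=P(M_n\leq x)
\]
at a fixed level $x$. For an ARMA(1, 1) process, Withers and Nadarajah (2013) expand $u_n$ in powers of the eigenvalues of a Fredholm kernel. They assume that the innovations have a density and that the kernel has diagonal Jordan form.

The same quantity is studied as a {\it persistence probability}. Aurzada, Mukherjee and Zeitouni (2021) identify its exponential rate as an eigenvalue for classes of AR and MA processes. Hinrichs, Kolb and Wachtel (2020) give exact asymptotics for AR(1) processes with suitable densities. Special MA(1) processes are solved by Aurzada and Raschel (2025) and Aurzada and Worf (2026). Without a density the usual compactness argument is lost. Vysotsky and Wachtel (2023) overcome this for AR(1) processes with innovations $\pm1$ and coefficient in $(0,2/3]$, and they point out that it is unclear how to treat a general discrete law. Champagnat, Strickler and Villemonais (2023) treat contracting chains without densities, but need a Lipschitz killing rate, which excludes a barrier.

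This paper shows that the eigenvalue expansion depends neither on a density nor on linearity. Let $\{e_t\}$ be independent and identically distributed (i.i.d.) in any measurable space. We call $\{X_t\}$ {\it contractive} if $X_t=\lim_{k\rightarrow\infty}g_k(e_{t-k+1},\ldots,e_t)$ for real measurable functions $g_k$ such that
\begin{gather}
|g_{k+1}(e_0,\ldots,e_k)-g_k(e_1,\ldots,e_k)|\leq V(e_0)\Lambda(e_1)\cdots\Lambda(e_k),\quad k\geq1,
\label{C1}\\
E\,\Lambda(e_0)^\alpha\leq\kappa,\qquad E\,V(e_0)^\alpha<\infty.
\label{C2}
\end{gather}
Here $\Lambda$ and $V$ are non-negative measurable functions, $\alpha>0$ and $0<\kappa<1$. The limit then exists almost surely. We assume (\ref{C1}) and (\ref{C2}) throughout. The main examples are as follows.
\begin{itemize}
\item
The ARMA$(p,q)$ process $X_t-\sum_{i=1}^p r_iX_{t-i}=e_t+\sum_{i=1}^q s_ie_{t-i}$ with $E|e_0|^\alpha<\infty$. Let $\theta_0$ be the largest modulus of a zero of $z^p-\sum_i r_iz^{p-i}$, with $\theta_0=0$ if $p=0$. The process is {\it stable} if $\theta_0<1$. Then $X_t=\sum_{j\geq0}\psi_je_{t-j}$, where $\psi_0=1$ and $|\psi_j|\leq C_\theta\theta^j$ for each $\theta\in(\theta_0,1)$. Take $\Lambda=\theta$, $V(e)=C_\theta|e|$ and $\kappa=\theta^\alpha$.
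\item
A 1-Lipschitz function of the stationary chain $S_t=\Phi_{e_t}(S_{t-1})$ on a complete separable metric space. Take $\Lambda(e)$ to be a Lipschitz constant of $\Phi_e$, and $V(e)$ the distance by which $\Phi_e$ moves a base point, provided (\ref{C2}) holds.
\item
The GARCH(1, 1) process $X_t=h_t^{1/2}e_t$, $h_t=b_0+(b_1e_{t-1}^2+b_2)h_{t-1}$, with $b_0,b_1>0$ and $b_2\geq0$. Take $\Lambda(e)=(b_1e^2+b_2)^{1/2}$ and $V=(b_0/b_1)^{1/2}\Lambda$, provided (\ref{C2}) holds.
\end{itemize}

Set $u_n=1$ for $n\leq0$, and
\begin{gather*}
\lambda(x)=\limsup_{n\rightarrow\infty}u_n^{1/n},\qquad U(z)=\sum_{n\geq0}u_nz^n,\\
\rho(x)=\inf\{\gamma>0:\ U\mbox{ extends meromorphically to }|z|<1/\gamma\}.
\end{gather*}
So, $\rho(x)\leq\lambda(x)$. By the residue theorem, for each $\gamma>\rho(x)$ there are finitely many complex numbers $\lambda_j$ and polynomials $P_j$ with
\begin{equation}
u_n=\sum_jP_j(n)\lambda_j^n+O(\gamma^n).
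\label{exp}
\end{equation}
This is informative when there is a {\it spectral gap}, that is, when $\rho(x)<\lambda(x)$. We call the level $x$ {\it regular} if $\rho(x)<\lambda(x)$ and every pole of $U$ on $|z|=1/\lambda(x)$ is $1/\lambda(x)$ times a root of unity. At a regular level there are $N\geq1$, $\epsilon<1$ and polynomials $Q_0,\ldots,Q_{N-1}$ with
\begin{equation}
P(M_n\leq x)=\lambda(x)^n\{Q_{n\bmod N}(n)+O(\epsilon^n)\}.
\label{reg}
\end{equation}
The $Q_i$ are not all zero. Since $u_n$ is non-increasing, they have a common degree and positive leading coefficients. In particular, $u_n^{1/n}$ converges.

In Section 2, we construct regeneration times. In Section 3, we show that $x$ is regular if near ties between $X_t$ and $x$ are exponentially rare, relative to $u_t$.

In Section 4, we prove the main result, Theorem 4.2: {\it the levels with $\lambda(x)>\kappa$ that are not regular form a set of Hausdorff dimension zero.} The condition $\lambda(x)>\kappa$ holds for all large $x$. For a stable ARMA process with all moments finite it becomes $\lambda(x)>0$. For such a process we also show that, for $0<d\leq1$,
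\begin{equation}
\rho(x)\leq\theta_0^d\lambda(x)
\label{gap}
\end{equation}
outside a set of zero $d$-dimensional Hausdorff measure. So, $\rho(x)\leq\theta_0\lambda(x)$ at Lebesgue almost every level. These results do not in general decide whether a prescribed level is regular, so they do not contain the fixed-level results cited above.

In Section 5, we let the level vary with $n$. Withers and Nadarajah (2013) expected the approximation by one eigenvalue to be lost in the extreme value range. We show that it is not. For every stable ARMA process with $E|e_0|^\alpha<\infty$ for some $\alpha>0$, it holds uniformly in $n$ whenever $P(X_0>x)$ is small, and
\[
\sup_x|P(M_n\leq x)-\lambda(x)^n|=O(n^{-a})\quad\mbox{for every }a<1.
\]

In Section 6, we give three AR(1) examples. In the first, the set where (\ref{gap}) fails has dimension exactly $d$, for every $d$. The second has a level with $\lambda(x)>\kappa$ that is not regular, and the degree in (\ref{reg}) is unbounded. The third has a half-line of levels with $\lambda(x)=\kappa$, none of them regular.

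The idea behind Section 4 is to treat $P(M_n\leq x)$ as a cumulative distribution function (cdf), at all levels together. A path can nearly tie with only a short interval of levels, while the rate of decay is monotone in the level. So, few levels attract many ties. The principle that a spectral gap follows when the boundary has a smaller growth rate than the whole system comes from dynamics; see Buzzi (2005). Demers and Wright (2012) discard a null set of parameters when studying escape from Anosov maps through large holes. For operator renewal equations, see Sarig (2002).

We write $E[Y;A]=E\,YI(A)$, where $I(A)$ is the indicator of $A$, and ${\cal H}^d$ for Hausdorff measure. Constants $C$ may change from line to line. Dependence on $x$ is often left implicit.

\section{Bounds using regeneration}

Write $\Lambda_t=\Lambda(e_t)$, $V_t=V(e_t)$, and $\F_t$ for the $\sigma$-field generated by $\{e_i:i\leq t\}$. Set
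\[
\Pi_{c,t}=\prod_{c<i\leq t}\Lambda_i\quad(c\leq t),\qquad
Y_{c,t}=g_{t-c}(e_{c+1},\ldots,e_t)\quad(c<t).
\]
Fix $\sigma\in(\kappa,1)$. By dominated convergence we can fix $K>0$ with $E(\Lambda_0+V_0/K)^\alpha\leq\sigma$. Define the stationary sequences
\[
Z_t=\sup_{c\leq t}\Big\{K\Pi_{c,t}+\sum_{c<i\leq t}V_i\Pi_{i,t}\Big\},\qquad H_t=(Z_t/K)^\alpha\geq1.
\]
The $\alpha$th moments of $\Pi_{i,t}$ and $V_i\Pi_{i,t}$ are $O(\kappa^{t-i})$, so $EH_0<\infty$. Also
\begin{equation}
Z_t=\max(K,\ \Lambda_tZ_{t-1}+V_t).
\label{Z}
\end{equation}
Call a time $c$ {\it calm} if $Z_c=K$. Let $t^+$ be the first calm time $\geq t$. For $c<t$, set
\[
J_{c,t}=[Y_{c,t}-K\Pi_{c,t},\ Y_{c,t}+K\Pi_{c,t}].
\]
This interval depends only on $e_{c+1},\ldots,e_t$.

\begin{theorem}
For $n\geq0$,
\begin{equation}
P(t^+>t+n\,|\,\F_t)\leq E[H_{t+n};\ Z_{t+1},\ldots,Z_{t+n}>K\,|\,\F_t]\leq\sigma^nH_t.
\label{drift}
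\end{equation}
If $c<c'<t$ and $c'$ is calm then
\begin{equation}
J_{c,t}\subset J_{c',t}\quad\mbox{and}\quad X_t\in J_{c',t}.
\label{nest}
\end{equation}
\end{theorem}

\pf
If $Z_t>K$ then $Z_t\leq Z_{t-1}(\Lambda_t+V_t/K)$ by (\ref{Z}). Iterating gives (\ref{drift}). By (\ref{C1}), $|Y_{i-1,t}-Y_{i,t}|\leq V_i\Pi_{i,t}$ for $i<t$. So, for any $c<c'<t$,
\begin{equation}
|Y_{c,t}-Y_{c',t}|+K\Pi_{c,t}\leq Z_{c'}\Pi_{c',t}.
\label{tel}
\end{equation}
If $Z_{c'}=K$ this is the inclusion in (\ref{nest}). Letting $c\rightarrow-\infty$ gives $X_t\in J_{c',t}$.
$\Box$\\

Let $c_0<c_1<\cdots$ be the calm times $\geq0$. By (\ref{drift}) they are finite, $P(c_0>n)\leq C\sigma^n$, $P(c_1-c_0>n)\leq\sigma^n$, and $P(Z_0=K)>0$. By (\ref{Z}) the words
\[
\xi_i=(e_t:\ c_{i-1}<t\leq c_i),\quad i\geq1,
\]
are i.i.d.\ and independent of $\F_{c_0}$. Let $\nu$ be their law.

Let $P_0$ and $E_0$ denote conditioning on $Z_0=K$. Under $P_0$ the variables $e_1,e_2,\ldots$ keep their law and determine $Z_1,Z_2,\ldots$. An event defined in terms of them is said to occur {\it from} a calm time $c$ if it occurs for $e_{c+1},e_{c+2},\ldots$. Set
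\begin{gather*}
W_n=W_n(x)=\{\min J_{0,t}\leq x\mbox{ for }1\leq t\leq n\},\qquad T_n=W_n\cap\{x\in J_{0,n}\},\\
w_n=P_0(W_n),\qquad v_n=E_0[H_n;W_n],\qquad \mu(x)=\max\big(\sigma,\ \limsup w_n^{1/n}\big).
\end{gather*}
So, $W_n$ says that the intervals $J_{0,t}$ do not rule out $M_n\leq x$, and $T_n$ adds a near tie at time $n$. The function $\mu$ is non-decreasing and at most 1.

We shall often use the following consequence of (\ref{nest}). If either $M_n\leq x$ or $W_n$ occurs, then $W_{n-c}$ occurs from every calm time $c\in[0,n]$.

\begin{theorem}
We have $\lambda(x)\leq\mu(x)$ and $\limsup v_n^{1/n}\leq\mu(x)$. Also $\lambda(x)\rightarrow1$ as $x\rightarrow\infty$.
\end{theorem}

\pf
Splitting at $c_0$ gives $u_n\leq P(c_0>n)+\sum_{c=0}^nP(c_0=c)w_{n-c}$. Splitting at the last calm time $\leq n$ and using (\ref{drift}) gives $v_n\leq\sum_{c=0}^nw_c\sigma^{n-c}$. These prove the two bounds. The last claim follows from
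\[
u_n\geq P(Z_0=K)\,P_0(\max J_{0,t}\leq x\mbox{ for }0<t\leq c_1)^n.\qquad\Box
\]

\section{A solution using an iterated Fredholm kernel}

Throughout this section $x$ is fixed, and we assume that there are $a\in(0,1]$ and $\gamma$ with
\begin{equation}
\sigma^a<\gamma<\mu(x),\qquad\sum_{t\geq1}\gamma^{-t}E_0[H_t^a;T_t]<\infty.
\label{tie}
\end{equation}
Note that $\sigma<\gamma<1$. By (\ref{drift}), $P(t^+>t+n\,|\,\F_t)\leq\min(1,\sigma^nH_t)\leq\sigma^{an}H_t^a$. So, $E[\gamma^{t-t^+}|\F_t]\leq CH_t^a$. We can therefore fix an integer $L\geq1$ such that
\[
\pi_m=\sum_{t>L}P_0(T_t,\ t^+=m)\quad\mbox{satisfies}\quad\eta=\sum_{m\geq1}\pi_m\gamma^{-m}<1.
\]
Then $\sum_{m>n}\pi_m\leq\gamma^n$. By induction, for any $\tau\geq\gamma$ and any non-negative sequence $\{y_n\}$,
\begin{equation}
y_n\leq C\tau^n+\sum_{m=1}^n\pi_my_{n-m}\mbox{ for all }n\geq0
\quad\mbox{implies}\quad y_n\leq\frac{C\tau^n}{1-\eta}.
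\label{ind}
\end{equation}

Say that a time $t$ {\it blocks} an index $i\geq0$ if $t>c_{i+L}$ and $x\in J_{c_i,t}$. Call $i$ an {\it $n$-cut} if $c_{i+L}<n$ and no $t\leq n$ blocks $i$. By (\ref{nest}), if $i$ is an $n$-cut and $c_{i+L}<t\leq n$ then
\begin{equation}
X_t\leq x\mbox{ if and only if }\max J_{c_i,t}<x,\qquad\mbox{and $t$ blocks no index $j\leq i$}.
\label{cut}
\end{equation}
Let $W_n^*$ be the event that $W_n$ occurs and there is no $n$-cut. Set
\[
w_n^*=P_0(W_n^*),\qquad u_n^*=P(M_n\leq x,\mbox{ there is no $n$-cut}).
\]

\begin{theorem}
Under (\ref{tie}), $\mu(x)=\lambda(x)$, $w_n^*=O(\gamma^n)$ and $u_n^*=O(\gamma^n)$.
\end{theorem}

\pf
Work under $P_0$. On $W_n$, either $X_t<x$ for all $L<t\leq n$, or $T_t$ occurs for some $L<t\leq n$. In the second case, either $t^+>n$, or $t^+=m\leq n$ and $W_{n-m}$ occurs from $m$. Since $T_t\cap\{t^+=m\}\in\F_m$,
\[
w_n\leq u_{n-L}/P(Z_0=K)+\gamma^n+\sum_{m=1}^n\pi_mw_{n-m}.
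\]
By (\ref{ind}), $\mu(x)\leq\max(\gamma,\lambda(x))$. Since $\gamma<\mu(x)$, Theorem 2.2 gives $\mu(x)=\lambda(x)$.

On $W_n^*$ the index 0 is not an $n$-cut. So, either $c_L\geq n$, or $T_t$ occurs for some $L<t\leq n$. In the second case, if $t^+=m\leq n$ then $W_{n-m}^*$ occurs from $m$. Hence
\[
w_n^*\leq P_0(c_L\geq n)+\gamma^n+\sum_{m=1}^n\pi_mw_{n-m}^*.
\]
As $E_0\gamma^{-c_L}<\infty$, (\ref{ind}) gives $w_n^*=O(\gamma^n)$. Finally,
\[
u_n^*\leq P(c_0>n)+\sum_{c=0}^nP(c_0=c)w_{n-c}^*=O(\gamma^n).\qquad\Box
\]

We now split the event $M_n\leq x$ at its cuts. The state at index $i$ is $\y_i=(\xi_{i+1},\ldots,\xi_{i+L})$, with law $\nu^L$. For $0\leq i<j$ define the events
\begin{align*}
A_i&=\{M_{c_{i+L}}\leq x;\ \mbox{each $k<i$ is blocked by some }t\leq c_{i+L}\},\\
A_{ij}&=\{\max J_{c_i,t}<x\mbox{ for }c_{i+L}<t\leq c_{j+L};\\
&\qquad\qquad\mbox{each $k\in(i,j)$ is blocked by some }t\leq c_{j+L}\},\\
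A_i^n&=\{c_{i+L}<n;\ \max J_{c_i,t}<x\mbox{ for }c_{i+L}<t\leq n;\ \mbox{no $k>i$ is an $n$-cut}\}.
\end{align*}
For $m\geq1$ and $h$ in the complex space $L_\infty=L_\infty(\nu^L)$, set
\begin{align*}
l_m(h)&=\sum_{i\geq0}E[h(\y_i);\ A_i,\ c_{i+L}=m],\\
\K_mh(\y)&=\sum_{j=1}^mE_0[h(\y_j);\ A_{0j},\ c_{j+L}-c_L=m\,|\,\y_0=\y],\\
f_m(\y)&=P_0(A_0^{c_L+m}\,|\,\y_0=\y).
\end{align*}
Let $l(z)$, $\K(z)$, $f(z)$ and $U^*(z)$ be the power series with coefficients $l_m$, $\K_m$, $f_m$ and $u_m^*$, the last including the term $u_0^*=1$.

\begin{theorem}
Under (\ref{tie}) these four series converge in norm for $|z|<1/\gamma$. For $|z|<1/\lambda(x)$ the operator $1-\K(z)$ is invertible on $L_\infty$, and
\begin{equation}
U(z)=U^*(z)+l(z)\{1-\K(z)\}^{-1}f(z).
\label{ren}
\end{equation}
\end{theorem}

\pf
For $i_0<\cdots<i_k$ we claim that
\begin{equation}
\{M_n\leq x,\mbox{ the $n$-cuts are exactly }i_0,\ldots,i_k\}
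=A_{i_0}\cap A_{i_0i_1}\cap\cdots\cap A_{i_{k-1}i_k}\cap A_{i_k}^n.
\label{fact}
\end{equation}
The left side is contained in the right by (\ref{cut}). Indeed, an index below a cut $i$ that is not itself a cut is blocked by some $t\leq n$, and this $t$ must be $\leq c_{i+L}$. Conversely, on the right side (\ref{nest}) gives $X_t\leq\max J_{c_i,t}<x$ for each listed index $i$ and all $c_{i+L}<t\leq n$. So, $M_n\leq x$ and the listed indices are $n$-cuts. The definitions exclude all other indices. This proves (\ref{fact}).

The event $A_i$ is in $\F_{c_{i+L}}$. The event $A_{ij}$ is the same function of $\xi_{i+1},\ldots,\xi_{j+L}$ as $A_{0,j-i}$ is of $\xi_1,\ldots,\xi_{j-i+L}$. Likewise, $A_i^n$ is a fixed function of $n-c_{i+L}$ and $\xi_{i+1},\xi_{i+2},\ldots$. Conditioning in turn on $\F_{c_{i_k+L}},\ldots,\F_{c_{i_0+L}}$ in (\ref{fact}), and summing, gives
\begin{equation}
u_n=u_n^*+\sum_{k\geq0}\ \sum_{m_0+\cdots+m_{k+1}=n}l_{m_0}(\K_{m_1}\cdots\K_{m_k}f_{m_{k+1}}).
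\label{conv}
\end{equation}

The events in the sum defining $\K_m$ are disjoint. Each implies that $W_m^*$ occurs from $c_L$, and so does $A_0^{c_L+m}$. What occurs from $c_L$ is independent of $\y_0$. Hence $\|\K_m\|\leq w_m^*$ and $\|f_m\|\leq w_m^*$. The events in $l_m$ are also disjoint, and on them $M_m\leq x$ and there is no $m$-cut. So, $\|l_m\|\leq u_m^*$. Theorem 3.1 now gives the convergence.

For $n\geq1$ let ${\cal R}_n$ be the coefficient of $z^n$ in $\sum_k\K(z)^k$. It is a positive operator, and ${\cal R}_n1$ is the sum, over $0=i_0<\cdots<i_k$, of the probabilities given $\y_0$ of
\[
A_{i_0i_1}\cap\cdots\cap A_{i_{k-1}i_k}\cap\{c_{i_k+L}=c_L+n\}.
\]
As in (\ref{fact}), on this event the $(c_L+n)$-cuts are exactly $i_0,\ldots,i_{k-1}$. So, these events are disjoint. Each implies that $W_n$ occurs from $c_L$, whence $\|{\cal R}_n\|\leq w_n$. Since $\mu(x)=\lambda(x)$, the series $1+\sum_n{\cal R}_nz^n$ converges for $|z|<1/\lambda(x)$ and inverts $1-\K(z)$. Now (\ref{ren}) follows from (\ref{conv}).
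$\Box$\\

The operator $\K(z)$ need not be compact. As in Section 4 of Withers and Nadarajah (2013), the remedy is to iterate it. We use two standard results.

The first is the analytic Fredholm theorem (Steinberg, 1968). Let ${\cal A}(z)$ be a holomorphic family of compact operators on a Banach space, for $z$ in a disc, with $1-{\cal A}(z)$ invertible at one point. Then $1-{\cal A}(z)$ is invertible off a discrete set and its inverse is meromorphic.

The second is due to Lotz (1968); see Schaefer (1974, Section V.4). Let $\T$ be a positive operator on a complex Banach lattice, with spectral radius $\lambda>0$. Then $\lambda$ is in the spectrum. If $\lambda$ is a pole of the resolvent, $|\zeta|=1$ and $\lambda\zeta$ is in the spectrum, then so is $\lambda\zeta^k$ for every integer $k$.

\begin{theorem}
Under (\ref{tie}), $\rho(x)\leq\gamma<\lambda(x)=\mu(x)$ and $x$ is regular.
\end{theorem}

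\pf
A product $\K_{m_1}\cdots\K_{m_L}$ is a finite sum of operators
\[
h\mapsto E_0[\chi(\xi_1,\ldots,\xi_{j+L})h(\y_j)\,|\,\y_0=\y],\qquad0\leq\chi\leq1,\quad j\geq L.
\]
Since $\y_0$ and $\y_j$ are independent, each has a kernel bounded by 1 with respect to $\nu^L$. Such an operator is compact on $L_2(\nu^L)$ and bounded from $L_2(\nu^L)$ to $L_\infty$. So, a product of two is compact on $L_\infty$, and $\K(z)^{2L}$ is compact for $|z|<1/\gamma$. As $\K(0)=0$, the analytic Fredholm theorem shows that
\[
\{1-\K(z)\}^{-1}=\{1+\K(z)+\cdots+\K(z)^{2L-1}\}\{1-\K(z)^{2L}\}^{-1}
\]
exists off a discrete set and is meromorphic in this disc. By (\ref{ren}), $\rho(x)\leq\gamma$, and $1-\K(z)$ is not invertible at any pole of $U$ in the disc.

On the Banach lattice of bounded sequences ${\bf h}=(h_1,h_2,\ldots)$ in $L_\infty$, define $\T={\cal S}+{\cal G}{\cal P}$, where
\[
({\cal S}{\bf h})_m=\gamma h_{m+1},\qquad{\cal P}{\bf h}=h_1,\qquad({\cal G}h)_m=\gamma^{1-m}\K_mh.
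\]
This operator is bounded and positive. For $|z|<1/\gamma$ set ${\cal N}=z(1-z{\cal S})^{-1}{\cal G}$. Then
\[
1-z\T=(1-z{\cal S})(1-{\cal N}{\cal P}),\qquad{\cal P}{\cal N}=\K(z).
\]
Now $1-{\cal N}{\cal P}$ is invertible exactly when $1-{\cal P}{\cal N}$ is, with inverse $1+{\cal N}(1-{\cal P}{\cal N})^{-1}{\cal P}$. So, $1-z\T$ and $1-\K(z)$ are invertible at the same points of the disc, and $(1-z\T)^{-1}$ is meromorphic there.

The series $U$ has radius of convergence $1/\lambda(x)<1/\gamma$, so it has a pole on $|z|=1/\lambda(x)$. With Theorem 3.2 this shows that $\T$ has spectral radius $\lambda(x)$. This point is a pole of the resolvent, and only finitely many points of the spectrum have modulus $\lambda(x)$. By Lotz's theorem each is $\lambda(x)$ times a root of unity. So, $x$ is regular.
$\Box$

\begin{note}
As a power of $\K(z)$ is compact, $1-\K(z)$ fails to be invertible only when it has a null vector $h$. Then ${\cal N}h$ is a null vector of $1-z\T$. So, the numbers $\lambda_j$ of modulus greater than $\gamma$ in (\ref{exp}) are eigenvalues of $\T$.
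\end{note}

\section{The case of almost every level}

It remains to find the levels at which (\ref{tie}) holds. Here we use the monotonicity of $\mu$.

\begin{theorem}
Fix $\sigma$ and $K$ as in Section 2, and let $0<\theta<1$ and $0<d\leq1$. For all $x$ outside a set of ${\cal H}^d$ measure zero,
\begin{equation}
\limsup_{t\rightarrow\infty}E_0[H_t;\ T_t,\ \Pi_{0,t}\leq\theta^t]^{1/t}\leq\theta^d\mu(x).
\label{most}
\end{equation}
\end{theorem}

\pf
Fix rational numbers $y$, $\tau>\mu(y)$ and $\beta>\theta^d\tau$. By Theorem 2.2 the measure
\[
m_t(\cdot)=E_0[H_t;\ W_t(y),\ Y_{0,t}\in\cdot\,]
\]
has total mass at most $C\tau^t$. Let $D_t$ be the set of $x$ with $m_t([x-K\theta^t,x+K\theta^t])>\beta^t$. A subset of $D_t$ whose points are more than $2K\theta^t$ apart has at most $C(\tau/\beta)^t$ points. Taking a maximal such subset, we cover $D_t$ by that many intervals of length $4K\theta^t$. Since $\sum_t(\tau/\beta)^t\theta^{dt}<\infty$, we get ${\cal H}^d(\limsup D_t)=0$.

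Discard these null sets for all $(y,\tau,\beta)$, together with the countably many discontinuities of $\mu$. Let $x$ be a remaining level. If $y>x$ then
\[
T_t\cap\{\Pi_{0,t}\leq\theta^t\}\subset W_t(y)\cap\{|Y_{0,t}-x|\leq K\theta^t\}.
\]
So, the left side of (\ref{most}) is at most $\beta$. Let $\beta\downarrow\theta^d\tau$, then $\tau\downarrow\mu(y)$, then $y\downarrow x$.
$\Box$

\begin{theorem}
Suppose that (\ref{C1}) and (\ref{C2}) hold. Then every level $x$ with $\lambda(x)>\kappa$, apart from a set of Hausdorff dimension zero, is regular and so satisfies (\ref{reg}).
\end{theorem}

\pf
Fix $d\in(0,1]$ and a rational $\sigma\in(\kappa,1)$. Set $\theta=(\kappa/\sigma)^{1/\alpha}$. By Markov's inequality, $P_0(\Pi_{0,t}>\theta^t)\leq\sigma^t$. Let $x$ satisfy (\ref{most}) and $\lambda(x)>\sigma$. Then $\mu=\mu(x)>\sigma$, so we can choose $a\in(0,1)$ with $\sigma^a<\mu$. By H\"older's inequality,
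\[
E_0[H_t^a;T_t]\leq E_0[H_t;\ T_t,\ \Pi_{0,t}\leq\theta^t]+v_t^a\sigma^{(1-a)t}.
\]
Each of $\sigma^a$, $\theta^d\mu$ and $\mu^a\sigma^{1-a}$ is less than $\mu$. By (\ref{most}) and Theorem 2.2, (\ref{tie}) holds for any $\gamma$ strictly between their maximum and $\mu$. So, $x$ is regular by Theorem 3.3. Taking the union over $\sigma$, the levels with $\lambda(x)>\kappa$ that are not regular have ${\cal H}^d$ measure zero. This holds for every $d\in(0,1]$.
$\Box$\\

When the contraction is uniform we also obtain the size of the gap.

\begin{theorem}
Suppose that (\ref{C1}) holds with $\Lambda$ equal to a constant $\theta\in(0,1)$, and that $EV(e_0)^\alpha<\infty$. Then for each $d\in(0,1]$, outside a set of ${\cal H}^d$ measure zero,
\[
\rho(x)\leq\max\{\theta^\alpha,\ \theta^d\lambda(x)\}.
\]
\end{theorem}

\pf
Here $\Pi_{0,t}=\theta^t$ and $\kappa=\theta^\alpha$. Let $x$ satisfy (\ref{most}) for every rational $\sigma\in(\kappa,1)$. Since $\rho(x)\leq\lambda(x)$, we may assume that $\lambda(x)>\kappa$. Take $\sigma<\lambda(x)$. Then (\ref{tie}) holds with $a=1$ whenever $\max\{\sigma,\theta^d\mu(x)\}<\gamma<\mu(x)$. By Theorem 3.3, $\rho(x)\leq\max\{\sigma,\theta^d\lambda(x)\}$. Let $\sigma\downarrow\kappa$.
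$\Box$

\begin{corollary}
Let $\{X_t\}$ be a stable ARMA$(p,q)$ process with $E|e_0|^\alpha<\infty$, and let $0<d\leq1$.

(a) Apart from a set of Hausdorff dimension zero, every level with $\lambda(x)>\theta_0^\alpha$ is regular.

(b) Apart from a set of ${\cal H}^d$ measure zero, $\rho(x)\leq\max\{\theta_0^\alpha,\theta_0^d\lambda(x)\}$.

(c) If the cdf of $e_0$ is H\"older continuous of order $d$, both exceptional sets are empty.

\noindent
If all moments of $e_0$ are finite then $\theta_0^\alpha$ may be replaced by 0.
\end{corollary}

\pf
For (a) and (b), apply Theorems 4.2 and 4.3 along a sequence $\theta\downarrow\theta_0$. For the last sentence, also let $\alpha\rightarrow\infty$ along a sequence.

For (c), note that $Y_{0,t}-e_t$ is $\F_{t-1}$-measurable and $|Y_{0,t}-e_t|\leq Z_{t-1}$. So, given $\F_{t-1}$, the event $x\in J_{0,t}$ has probability at most $C\theta^{dt}$. On this event $|e_t|\leq|x|+K+Z_{t-1}$, and so $H_t\leq CH_{t-1}$. Hence $E_0[H_t;T_t]\leq C\theta^{dt}v_{t-1}$, and (\ref{most}) holds for every $x$. The proof of Theorem 4.3 then gives (\ref{tie}), and so both conclusions, whenever $\lambda(x)>\theta^\alpha$. Let $\theta\downarrow\theta_0$.
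$\Box$

\section{The case of high levels}

The constants in Section 4 depend on the level. We now show that at high levels one simple eigenvalue suffices, with uniform constants. For comparable results on small holes in dynamical systems, see Keller and Liverani (2009). In this section constants do not depend on $x$.

For each $c\geq1$, let $X_t^c$, $t>c$, be computed like $X_t$, but with $(e_i:i\leq c)$ replaced by an independent copy. Use independent copies for different $c$, and set $X_t^0=X_t$. Set
\[
\omega=P(X_0>x),\qquad I_t^c=I(X_t^c\leq x),\qquad\delta_k=E|I_{k+1}^0-I_{k+1}^1|.
\]
Then $\delta_k\leq2\omega$, and $E|I_t^c-I_t^{c'}|=\delta_{t-c'}$ for $0\leq c<c'<t$.

\begin{theorem}
Suppose that $\{X_t\}$ is a contractive process with a H\"older continuous marginal cdf, or a stable ARMA process with $E|e_0|^\alpha<\infty$ for some $\alpha>0$. Then there is $\gamma\in(0,1)$ with $\delta_k\leq C\gamma^k$ for all $k$ and $x$.
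\end{theorem}

\pf
By (\ref{tel}), $|X_t-Y_{c,t}|\leq Z_c\Pi_{c,t}$. So, $E|X_{k+1}^0-X_{k+1}^1|^\alpha\leq C\kappa^k$. For $\kappa^{1/\alpha}<\theta<1$ this gives
\[
\delta_k\leq P(|X_0-x|\leq\theta^k)+C(\kappa/\theta^\alpha)^k,
\]
which settles the first case. If an ARMA process is constant or is a finite moving average then $\delta_k=0$ for large $k$. We show that every other stable ARMA process falls under the first case.

We may take $r_p\neq0$. For large $j$, $\psi_j=\sum_ir_i\psi_{j-i}$, and this can be solved for $\psi_{j-p}$. So, $m_j=\max(|\psi_j|,\ldots,|\psi_{j+p-1}|)$ satisfies $m_{j+1}\geq bm_j>0$ for some $b\in(0,1]$ and all large $j$. Also $m_j\rightarrow0$. Set $\tau=b/10$. For each $i$ greater than some $i_0$ there is therefore an index $j_i$ with $b\tau^i\leq|\psi_{j_i}|\leq\tau^i$.

We may represent $e_t$ as $(e_t'+e_t'')/2+\varepsilon_t\zeta_t$, where $\zeta_t=|e_t'-e_t''|/2$. Here $e_t'$ and $e_t''$ are copies of $e_0$, $\varepsilon_t$ is a fair sign, and all are independent. Since $e_0$ is not constant, $\chi=P(\eta\leq\zeta_0\leq2\eta)>0$ for some $\eta>0$. Let $N$ be the number of $i\in(i_0,k]$ with $\eta\leq\zeta_{-j_i}\leq2\eta$. Condition on everything except the $N$ corresponding signs. Two choices of these signs that first differ at $i$ give values of $X_0$ differing by at least
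\[
2\eta b\tau^i-4\eta\sum_{l>i}\tau^l\geq\eta b\tau^k.
\]
So, an interval shorter than $\eta b\tau^k$ contains $X_0$ with probability at most $E2^{-N}=(1-\chi/2)^{k-i_0}$. This is H\"older continuity.
$\Box$

\begin{theorem}
Assume the conditions of Theorem 5.1 and let $0<a<1$. There are $\omega_0>0$ and $R>1$ with the following property. At every level $x$ with $\omega\leq\omega_0$ there is $B(x)$ such that
\[
|u_n-B(x)\lambda(x)^n|\leq C\omega^aR^{-n}\quad(n\geq0),\qquad|B(x)-1|+|\lambda(x)-1|\leq C\omega^a,
\]
and
\begin{equation}
\sup_{n\geq0}\big|P(M_n\leq x)/\lambda(x)^n-1\big|\leq C\omega^a.
\label{unif}
\end{equation}
\end{theorem}

\pf
We use a telescoping expansion, related to the centered moments of Saulis and Statulevi\v{c}ius (1991). Set $S_{i,j}^c=\prod_{i<t\leq j}I_t^c$. For $c<c'\leq n$,
\[
S_{c',n}^c=S_{c',n}^{c'}+\sum_{t=c'+1}^nS_{c',t-1}^c\,(I_t^c-I_t^{c'})\,S_{t,n}^{c'}.
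\]
The last factor has the same form as the left side. Start from $S_{0,n}^0=I_1^0S_{1,n}^0$ and iterate. With $t_{-1}=0$ and $\Delta_i=I_{t_i}^{t_{i-2}}-I_{t_i}^{t_{i-1}}$, we obtain
\[
S_{0,n}^0=\sum_{j\geq0}\ \sum_{1=t_0<\cdots<t_j\leq n}I_1^0\Big\{\prod_{i=1}^jS_{t_{i-1},t_i-1}^{t_{i-2}}\Delta_i\Big\}S_{t_j,n}^{t_j}.
\]
The last factor has mean $u_{n-t_j}$ and is independent of the others, which do not involve $n$. Grouping terms by $k=t_j$ gives $u_n=\sum_{k=1}^nb_ku_{n-k}$ for $n\geq1$, with real $b_k$ and $b_1=1-\omega$. So, $1/U(z)=1-\sum_kb_kz^k$.

Now $\Delta_i$ depends only on the copies of the past labelled $t_{i-2}$ and $t_{i-1}$, and on $e_t$ for $t_{i-2}<t\leq t_i$. So, the $\Delta_i$ with $i$ odd are independent, as are those with $i$ even. Since $\Delta_i^2=|\Delta_i|$, the Cauchy--Schwarz inequality gives
\[
E\prod_{i=1}^j|\Delta_i|\leq\prod_{i=1}^j\delta_{t_i-t_{i-1}}^{1/2}.
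\]
Take $R=\gamma^{-(1-a)/4}$, with $\gamma$ from Theorem 5.1. Since $\delta_k\leq(2\omega)^a(C\gamma^k)^{1-a}$, the sum $\epsilon=\sum_k\delta_k^{1/2}R^k$ is at most $C\omega^{a/2}$. Take $\omega_0$ so small that $\epsilon\leq1/2$. Treating $j=1$ separately,
\[
\sum_{k\geq2}|b_k|R^k\leq R\Big\{\sum_k\delta_kR^k+\sum_{j\geq2}\epsilon^j\Big\}\leq3R\epsilon^2\leq C\omega^a.
\]
So, $1/U(z)=1-z+O(\omega^a)$ uniformly on $|z|\leq R$.

For small $\omega_0$, Rouch\'e's theorem shows that $1/U$ has exactly one zero $z_0$ in this disc. It is simple and real, and $z_0=1+O(\omega^a)$. On $|z|=R$ we have $U(z)=(1-z)^{-1}+O(\omega^a)$, and $z^{-n-1}(1-z)^{-1}$ integrates to zero over this circle. The residue theorem gives $u_n=B(x)z_0^{-n}+O(\omega^aR^{-n})$. Putting $n=0$ gives $B(x)=1+O(\omega^a)$. Since $z_0<R$, it follows that $\lambda(x)=1/z_0$ and that (\ref{unif}) holds.
$\Box$

\begin{corollary}
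Under the conditions of Theorem 5.1, for every $a<1$,
\[
\sup_x|P(M_n\leq x)-\lambda(x)^n|=O(n^{-a}).
\]
\end{corollary}

\pf
The case $\omega=0$ is trivial. Let $0<\omega\leq\omega_0$. The variables $I_{ik}^{(i-1)k}$, $1\leq i\leq N$, are independent, so $u_{Nk}\leq(1-\omega)^N+N\delta_k$. This is at most $1/2$ for $N=\lceil1/\omega\rceil$ and some $k\leq C\log(1/\omega)$. After reducing $\omega_0$, (\ref{unif}) gives $\lambda(x)^{Nk}\leq3/4$. So, by (\ref{unif}) again,
\[
|u_n-\lambda(x)^n|\leq C\omega^a\exp\Big\{-\frac{n\omega}{C\log(1/\omega)}\Big\}.
\]
Splitting at $\omega=n^{-1}\log^3n$ shows that this is $O(n^{-a}\log^3n)$. That suffices, as $a<1$ is arbitrary.

If $\omega>\omega_0$ then $u_n$ and $\lambda(x)^n$ are exponentially small, uniformly in $x$. For a continuous marginal cdf, compare with a level where $\omega=\omega_0$. In the remaining cases the process is $m$-dependent for some $m$, and $u_n\leq(1-\omega_0)^{n/(m+1)}$.
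$\Box$

\begin{note}
So, the leading eigenvalue, as a function of the level, plays the role of a phantom distribution function in the sense of O'Brien (1987). Doukhan, Jakubowski and Lang (2015) prove the existence of such functions under weak dependence conditions. Here the function is identified, and by (\ref{unif}) the approximation has small relative error however large $n$ is.
\end{note}

\section{Three AR(1) examples}

The first example is the uniform AR(1) process of Chernick (1981). It shows that the dimension in Corollary 4.1(b) is best possible. Its ingredients are classical in the theory of $\beta$-expansions; for related dimension results see Carminati and Tiozzo (2017).

\begin{theorem}
Let $X_t=X_{t-1}/2+e_t$, where $e_t=0$ or $1/2$ with equal probabilities. For each $d\in(0,1]$ the set $\{x:\rho(x)>2^{-d}\lambda(x)\}$ has Hausdorff dimension $d$.
\end{theorem}

\pf
The upper bound is Corollary 4.1(b). For transcendental $\beta\in(1,2)$, let $1=\sum_{k\geq1}\epsilon_k\beta^{-k}$ be the greedy expansion, with $\epsilon_k\in\{0,1\}$ and $\epsilon_1=1$. The digits are not eventually periodic. Each shift of the digit sequence is lexicographically smaller than the sequence (Parry, 1960). So, $x=x_\beta=\sum_k\epsilon_k2^{-k}$ satisfies $\{2^jx\}\leq x$ for all $j\geq0$, where braces denote fractional parts.

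Now $X_n$ is uniform on $[0,1]$ and $X_{n-j}=\{2^jX_n\}$. If $X_n<x$ and their binary digits first differ at place $k$, then $\epsilon_k=1$ and $X_{n-j}\leq\{2^jx\}\leq x$ for $0\leq j<k$. So, $u_n=\sum_k\epsilon_k2^{-k}u_{n-k}$ for $n\geq1$. Summing gives
\[
U(z)=\frac1{1-z}\Big[1-\frac{(1-x)z}{1-D(z)}\Big],\qquad D(z)=\sum_{k\geq1}\epsilon_k(z/2)^k.
\]
Since $D(1)=x$ and $D(2/\beta)=1$, we get $\lambda(x)=\beta/2$. A power series whose coefficients take finitely many values and are not eventually periodic has the unit circle as natural boundary (Szeg\H{o}, 1922). So, $\rho(x)=1/2$. Thus $\rho(x)>2^{-d}\lambda(x)$ whenever $\beta<2^d$.

Fix $\beta_0\in(1,2^d)$. If $\beta_0<\beta<\beta'<2$ and the first $k$ digits for $\beta$ and $\beta'$ agree then $1/\beta-1/\beta'\leq\sum_{j>k}\beta_0^{-j}$, so $\beta'-\beta\leq C\beta_0^{-k}$. Hence any cover of $\{x_\beta:\beta_0<\beta<2^d\}$ by dyadic intervals of lengths $2^{-k_i}$ has $C\sum_i\beta_0^{-k_i}\geq2^d-\beta_0$. The dimension is therefore at least $\log_2\beta_0$. Let $\beta_0\uparrow2^d$.
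$\Box$

\begin{note}
At the levels $x_\beta$ the remainder in (\ref{exp}) cannot be $O(\gamma^n)$ with $\gamma<1/2$. So, without a density one cannot in general continue the expansion to a full series with $\lambda_j\rightarrow0$.
\end{note}

The second example shows that the exceptional set and the polynomial weights are both needed. The substitution in the proof is known from negative $\beta$-expansions; see Liao and Steiner (2012).

\begin{theorem}
Let $X_t=-X_{t-1}/3+e_t$, where $e_t=0$ or $1$ with equal probabilities. There are levels $x^*$ and $x_k<x^*$, $k\geq1$, such that
\[
\lambda(x)=1/2\quad\mbox{and}\quad\liminf_{n\rightarrow\infty}2^nu_n/n^k>0\qquad\mbox{for }x_k<x\leq x^*.
\]
So, $x^*$ is not regular, and at regular levels in $(x_k,x^*)$ the degree in (\ref{reg}) is at least $k$.
\end{theorem}

\pf
For a binary sequence $y=y_0y_1\cdots$ set $h(y)=\sum_j(-1/3)^jy_j$, and let $S$ be the shift. Then $u_n$ is the probability that a fair binary sequence has $h(S^jy)\leq x$ for $0\leq j<n$. Let $\Sigma(x)$ be the set of $y$ satisfying this for all $j\geq0$. If $y$ and $y'$ first differ at place $j$ then $h(y)-h(y')$ has the sign of $(-1)^j(y_j-y_j')$.

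Let $\varphi$ be the substitution $0\mapsto1$, $1\mapsto100$. It preserves the parity of lengths, and $h(11\cdots)<h(10\cdots)$. So, $h(y)<h(y')$ if and only if $h(\varphi y)<h(\varphi y')$. Let $y^*=10011\cdots$ be its fixed point. Set $x^*=h(y^*)$ and $x_k=h(\varphi^k(0^\infty))<x^*$.

A sequence in $\Sigma(x^*)$ contains neither 101 nor 1000. So, it is $0^\infty$ or $0^i\varphi(y')$, and in the second case $y'\in\Sigma(x^*)$. Iterating, it has the form
\begin{equation}
0^{i_0}\varphi(0)^{i_1}\cdots\varphi^{k-1}(0)^{i_{k-1}}\varphi^k(y'),
\label{form}
\end{equation}
where the expression stops early if an exponent is infinite. Since $\varphi^2$ at least triples lengths, taking $k=O(\log m)$ shows that the number $N_m$ of prefixes of length $m$ in $\Sigma(x^*)$ is at most $2(m+1)^k=e^{o(m)}$. By compactness, for each $m$ finitely many of the conditions $h(S^jy)\leq x^*$ force $y$ to begin with one of these prefixes. Applying this to consecutive blocks gives $\lambda(x^*)\leq N_m^{1/m}/2$. So, $\lambda(x^*)\leq1/2$.

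Conversely, each shift of $0^i\varphi(y')$ either begins with 0 or equals some $\varphi(S^jy')$. So, $y'\in\Sigma(x_{k-1})$ implies $0^i\varphi(y')\in\Sigma(x_k)$, where $x_0=0$. Hence all sequences (\ref{form}) with $y'=0^\infty$ lie in $\Sigma(x_k)$. Different exponents give different sequences, since $i_0$ is the number of leading zeros and $\varphi$ is one-to-one.

Restrict the exponents to be at most $n/(k3^k)$. This leaves at least $n^k/C$ sequences. They are periodic after place $n$, with a common period at most $3^k$, so they differ in their first $n+3^k$ places. If $x>x_k$, there is $C'\geq3^k$, independent of $n$, such that any $y$ agreeing with one of them in its first $n+C'$ places has $h(S^jy)\leq x$ for $j<n$. So, $u_n\geq n^k2^{-n}/C$.
$\Box$\\

The third example shows that $\lambda(x)>\kappa$ cannot be weakened to $\lambda(x)\geq\kappa$. That heavy tails can destroy exponential asymptotics was observed by Hinrichs, Kolb and Wachtel (2020).

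\begin{theorem}
Let $X_t=rX_{t-1}+e_t$, where $0<r<1$, $e_t\leq0$ and $P(-e_t>y)\sim y^{-1}(\log y)^{-2}$ as $y\rightarrow\infty$. Then (\ref{C1}) and (\ref{C2}) hold with $\alpha=1$ and $\kappa=r$. For all sufficiently negative $x$, $\lambda(x)=\kappa$ and $x$ is not regular.
\end{theorem}

\pf
Take $\Lambda=r$ and $V(e)=|e|$. Set $A=(1+E|e_0|)/(1-r)$ and let $x\leq-A/r$. For $n\geq1$, on the event $M_n\leq x$ both $|X_n|$ and $|X_{n+1}|$ are at least $A$. So, $s_n=E[|X_n|-A;\ M_n\leq x]$ satisfies
\[
0\leq s_{n+1}\leq E[|X_{n+1}|-A;\ M_n\leq x]=rs_n-u_n.
\]
Hence $\sum_nr^{-n}u_n<\infty$. Also $u_n\geq P(-e_1>|x|r^{-n})\geq r^nn^{-2}/C$. So, $\lambda(x)=r$ and $u_n=o(\lambda(x)^n)$, which is incompatible with (\ref{reg}).
$\Box$

\section*{References}
\begin{description}
\item Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021). Persistence exponents in Markov chains. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57, 1411--1441.
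\item Aurzada, F. and Raschel, K. (2025). Persistence probabilities for MA(1) sequences with uniform innovations. arXiv:2507.04427.
\item Aurzada, F. and Worf, V. (2026). MA(1) processes with Laplace innovations conditioned to stay positive. arXiv:2609.08794.
\item Buzzi, J. (2005). Subshifts of quasi-finite type. {\it Invent. Math.}, 159, 369--406.
\item Carminati, C. and Tiozzo, G. (2017). The local H\"older exponent for the dimension of invariant subsets of the circle. {\it Ergodic Theory Dynam. Systems}, 37, 1825--1840.
\item Champagnat, N., Strickler, \'E. and Villemonais, D. (2023). Uniform Wasserstein convergence of penalized Markov processes. arXiv:2306.16051.
\item Chernick, M. R. (1981). A limit theorem for the maximum of autoregressive processes with uniform marginal distributions. {\it Ann. Probab.}, 9, 145--149.
\item Demers, M. and Wright, P. (2012). Behavior of the escape rate function in hyperbolic dynamical systems. {\it Nonlinearity}, 25, 2133--2150.
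\item Doukhan, P., Jakubowski, A. and Lang, G. (2015). Phantom distribution functions for some stationary sequences. {\it Extremes}, 18, 697--725.
\item Hinrichs, G., Kolb, M. and Wachtel, V. (2020). Persistence of one-dimensional AR(1)-sequences. {\it J. Theoret. Probab.}, 33, 65--102.
\item Keller, G. and Liverani, C. (2009). Rare events, escape rates and quasistationarity: some exact formulae. {\it J. Stat. Phys.}, 135, 519--534.
\item Liao, L. and Steiner, W. (2012). Dynamical properties of the negative beta-transformation. {\it Ergodic Theory Dynam. Systems}, 32, 1673--1690.
\item Lotz, H. P. (1968). \"Uber das Spektrum positiver Operatoren. {\it Math. Z.}, 108, 15--32.
\item O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. {\it Ann. Probab.}, 15, 281--291.
\item Parry, W. (1960). On the $\beta$-expansions of real numbers. {\it Acta Math. Acad. Sci. Hungar.}, 11, 401--416.
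\item Rootz\'en, H. (1986). Extreme value theory for moving average processes. {\it Ann. Probab.}, 14, 612--652.
\item Sarig, O. (2002). Subexponential decay of correlations. {\it Invent. Math.}, 150, 629--653.
\item Saulis, L. and Statulevi\v{c}ius, V. A. (1991). {\it Limit Theorems for Large Deviations}. Kluwer, Dordrecht.
\item Schaefer, H. H. (1974). {\it Banach Lattices and Positive Operators}. Springer, Berlin.
\item Steinberg, S. (1968). Meromorphic families of compact operators. {\it Arch. Rational Mech. Anal.}, 31, 372--379.
\item Szeg\H{o}, G. (1922). \"Uber Potenzreihen mit endlich vielen verschiedenen Koeffizienten. {\it Sitzungsber. Preuss. Akad. Wiss.}, 88--91.
\item Vysotsky, V. and Wachtel, V. (2023). Persistence of AR(1) sequences with Rademacher innovations and linear mod 1 transforms. arXiv:2305.10038.
\item Withers, C. S. and Nadarajah, S. (2013). The distribution of the maximum of an ARMA(1, 1) process. arXiv:1312.7150.
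\end{description}

\end{document}
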